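# LIMITS OF COMPOSED METRIC RESOLVENTS FOR THE SPLIT COMMON NULL POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Dadashi's shrinking projection algorithm solves the split common null point problem with a Hilbert domain using only the values of one composed resolvent map. We prove that no deterministic algorithm using only such values always converges to a solution, even weakly, in $L^p[0,1]$ with $1<p<\infty$ and $p\ne2$. The same holds in certain arbitrarily small renormings of Hilbert space, whereas in $\ell_p$ a strongly convergent algorithm exists. We also determine the exact range of Dadashi's iteration for uniformly convex smooth domains of dimension at least three, linear operators of rank at least two and parameters bounded away from their degenerate values.

2020 *Mathematics subject classification*: primary 47H05; secondary 47J25, 46C15, 41A65.

*Keywords and phrases*: split common null point problem, metric resolvent, metric projection, shrinking projection algorithm, lower bound.

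## 1. Introduction

Let $E$ and $X$ be real, uniformly convex and smooth Banach spaces with duality mappings $J$ and $J_X$, and let $T:E\to X$ be a nonzero bounded linear operator. Given maximal monotone operators $A:E\to2^{E^*}$ and $B:X\to2^{X^*}$, the split common null point problem [2] asks for a point of
$$F=A^{-1}0\cap T^{-1}(B^{-1}0).$$
When $A$ and $B$ are the normal cone operators of closed convex sets $C$ and $D$, this is the split feasibility problem of Censor and Elfving [3]. Writing $R_\lambda$ and $Q_\mu$ for the metric resolvents of $A$ and $B$, put
$$S_{\lambda,\mu}x=R_\lambda\big(x-\lambda J^{-1}T^*J_X(Tx-Q_\mu Tx)\big).$$
Starting from $C_0=E$ and $x_1\in E$, consider the iteration
$$\begin{cases}z_n=S_{\lambda_n,\mu_n}x_n,\\ y_n=\alpha_nx_n+(1-\alpha_n)z_n,\\ C_n=\{y\in C_{n-1}:\langle y_n-y,J(x_n-y_n)\rangle\ge0\},\\ x_{n+1}=P_{C_n}x_1.\end{cases}\tag{1.1}$$
Up to a shift of index, Dadashi proved the following result.

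**THEOREM 1.1 [4].** *Suppose that $E$ is a Hilbert space and $F\neq\emptyset$. If $\|T\|\le2\alpha_n\le a<2$, $0<b\le\mu_n$ and $0<c\le\lambda_n<1$, then (1.1) converges strongly to $P_Fx_1$.*

This algorithm, like that of Takahashi and Yao [14], consults $A$ and $B$ only through values of $S_{\lambda,\mu}$. We call any deterministic algorithm with this property a *composite method*. Both papers allow $X$ to be a Banach space but require $E$ to be a Hilbert space. Algorithms for two Banach spaces are known [7, 9, 12, 13], but they use the two operators separately. We ask whether Theorem 1.1 can be extended to Banach domains by any composite method at all.

Our main result, Theorem 3.1, shows that it cannot be extended to $L^p[0,1]$ for $1<p<\infty$, $p\ne2$. This is so even if $T=I$, $C$ is a fixed known subspace, $D$ is affine and we ask only for weak convergence to some solution. The same construction applies to suitable norms arbitrarily close to a Hilbert norm. The obstruction is a loss of information: the problem becomes solvable as soon as the point to which $R_\lambda$ is applied is also revealed.

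Two further theorems describe what remains possible. Theorem 3.4 treats (1.1) itself, assuming $\dim E\ge3$, $\operatorname{rank}T\ge2$, $\inf\lambda_n>0$, $\inf\mu_n>0$ and $0\le\alpha_n\le a<1$. The iteration solves every consistent problem exactly when $E=H\oplus_2\ker T$ with $H$ a Hilbert space and $\lambda_n\|T\|^2\le4\alpha_n$ for all $n$. In particular, it fails for $T=I$ on $\ell_p$, $p\ne2$. Theorem 3.5 shows that a different composite method succeeds in $\ell_p$, so the failure of (1.1) does not by itself imply the lower bound.

The closest earlier negative results known to us concern one particular iteration. Stiles [11] showed that, in dimension at least three, convergence of alternating metric projections to the nearest common point for all pairs of subspaces forces the space to be Hilbert; see also Bargetz and Luggin [1]. Our lower bound uses a resisting oracle, in the tradition of Nemirovsky and Yudin [8], together with Lyapunov's convexity theorem. The sufficiency part of Theorem 3.4 follows Dadashi's argument, and its constant $4$ is known for forward–backward cuts in Hilbert space [5].

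## 2. Preliminaries

The spaces $E$ and $X$ are always as in the introduction. The duality mapping $J$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is a homogeneous, norm-to-weak continuous bijection of $E$ onto $E^*$, and $J^{-1}$ is norm continuous. The metric resolvent is defined by $\lambda^{-1}J(x-R_\lambda x)\in AR_\lambda x$. For the normal cone operator of $C$, it is the metric projection $P_C$. Thus, for a feasibility problem with $X=E$ and $T=I$,
$$S_{\lambda,\mu}x=P_C\big((1-\lambda)x+\lambda P_Dx\big).\tag{2.1}$$

**Definition 2.1.** Fix $E$, $X$, $T$ and $x_1$. At step $n$, a *composite method* selects $\xi_n\in E$ and $\lambda_n,\mu_n>0$, receives the exact value $S_{\lambda_n,\mu_n}\xi_n$ and outputs $x_{n+1}\in E$. Its selections and outputs are arbitrary functions of the values received so far. No restriction is placed on memory or computation.

For given $x$, $\lambda$ and $\mu$, we use the notation
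$$r=Tx-Q_\mu Tx,\quad u=\lambda J^{-1}T^*J_Xr,\quad z=S_{\lambda,\mu}x,\quad v=x-u-z,\quad w=x-z=u+v.$$
Subscripts on these letters follow those on $x$, $\lambda$ and $\mu$.

**Lemma 2.2.** *For every $\zeta\in F$,*
$$\langle x-\zeta,Ju\rangle\ge\lambda\|r\|^2,\qquad\langle z-\zeta,Jv\rangle\ge0,\qquad\|u\|\le\lambda\|T\|\,\|r\|.\tag{2.2}$$
*If $\{\lambda_n\}$ lies in a compact subset of $(0,\infty)$, $\inf\mu_n>0$, $x_n\to\bar x$, $r_n\to0$ and $w_n\to0$, then $\bar x\in F$.*

*Proof.* We have $\mu^{-1}J_Xr\in B(Tx-r)$ and $\lambda^{-1}Jv\in Az$. Monotonicity gives the first two inequalities, and the third is immediate. In the last assertion $u_n,v_n\to0$, and we may pass to the limit in both inclusions because maximal monotone operators have closed graphs. □

We need three classical results.

**Lemma 2.3 (Tsukada [15]).** *If closed convex sets $C_n\subset E$ decrease to a nonempty set $C_\infty$, then $P_{C_n}x\to P_{C_\infty}x$ for each $x\in E$.*

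**Lemma 2.4 (Kakutani [6]).** *A three-dimensional real normed space in which every two-dimensional subspace is the range of a linear projection of norm one is Euclidean.*

**Lemma 2.5 (Lyapunov; see [10, Theorem 5.5]).** *Let $\xi_1,\dots,\xi_n$ be integrable functions from $[0,1]$ to a finite-dimensional space, and let $m_1,\dots,m_l>0$ have sum one. There is a measurable partition $\Omega_1,\dots,\Omega_l$ of $[0,1]$ with $|\Omega_i|=m_i$ and $\int_{\Omega_i}\xi_k=m_i\int_0^1\xi_k$ for all $i,k$.*

Fix $1<p,q<\infty$ and let $p'=p/(p-1)$. In each of the spaces below, $j$ denotes the derivative of $\|\cdot\|^p/p$. Thus $jx=\|x\|^{p-2}Jx$ and $\langle x,jx\rangle=\|x\|^p=\|jx\|^{p'}$. The map $j$ is a strictly monotone bijection onto the dual, and it acts componentwise on $\ell_p$-sums and pointwise on $L^p$-spaces.

Let $Y=\ell_q^2$. Take $e,e'$ to be the standard basis if $q\ne p$, and take $e=(1,1)$, $e'=(1,-1)$ if $q=p$. In both cases $\|te+se'\|$ is even in $t$ and in $s$. Put
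$$Z=Y\oplus_pY,\qquad\bar e=(e,0),\qquad W=L^p([0,1];Z),\qquad L=L^p([0,1];\mathbb R\bar e).$$
By evenness and strict convexity, the metric projection of $Z$ onto $\mathbb R\bar e$ is the linear map $\pi(te+se',y)=t\bar e$. The metric projection $P_L$ is $\pi$ applied pointwise, so it is also linear.

The next lemma is the heart of the lower bound. It gives a hyperplane that meets $L$ only far from the origin, but which finitely many values of (2.1) cannot distinguish from hyperplanes that meet $L$ near the origin.

**Lemma 2.6.** *Suppose that $(p,q)\ne(2,2)$ and $0<\delta<\rho$. There exist $\beta>0$, $c\in L$, $\psi^0\in W^*$ and $\Psi\subset W^*$ such that the hyperplanes $D(\psi)=\{x\in W:\langle x,\psi\rangle=\beta\}$ have the following properties.*

(a) *For all $\psi\in\Psi\cup\{\psi^0\}$, $x\in W$ and $\lambda>0$,*
$$P_L\big((1-\lambda)x+\lambda P_{D(\psi)}x\big)=P_Lx-\lambda(\langle x,\psi\rangle-\beta)c.$$

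(b) *$\operatorname{dist}(0,L\cap D(\psi^0))=\rho$, while $\operatorname{dist}(0,L\cap D(\psi))<\delta$ for every $\psi\in\Psi$.*

(c) *On each finite subset of $W$, the functional $\psi^0$ agrees with some member of $\Psi$.*

*Proof. Step 1: a curve in $Y^*$.* Identify $f\in Y^*$ with $(\langle e,f\rangle,\langle e',f\rangle)$ and write $j(e+se')=(g(s),h(s))$. Then $g$ is even and positive, and $h$ is an odd increasing homeomorphism of $\mathbb R$. Explicitly,
$$g(s)=\begin{cases}(1+|s|^q)^{p/q-1}&\text{if }q\ne p,\\ (s+1)^{p-1}-(s-1)^{p-1}&\text{if }q=p\text{ and }s>1.\end{cases}$$
Also, $s^{1-p}j(e+se')\to je'=(0,\|e'\|^p)$ as $s\to\infty$. Hence $G=g\circ h^{-1}$ is even and positive, and $G(b)/b\to0$ as $b\to\infty$. Since $(p,q)\ne(2,2)$, either $G(b)\to0$ or $G(b)\to\infty$.

Let $\tau(a,b)$ be the coefficient of $e$ in $j^{-1}(a,b)$. Strict monotonicity of $j^{-1}$ makes $\tau$ strictly increasing in $a$, and
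$$\tau(0,b)=0,\qquad\tau(G(b),b)=1.\tag{2.3}$$

*Step 2: a distribution on the curve.* We find a real random variable $b$, taking finitely many values, such that
$$\mathbb EG(b)<G(\mathbb Eb),\qquad\frac{(\mathbb E[G(b)^{p'}])^{1/p'}}{\mathbb EG(b)}>\frac\rho\delta.\tag{2.4}$$
Choose $m\in(0,1)$ with $m^{-1/p}>\rho/\delta$.

If $G\to0$, let $b=0$ with probability $m$, and let $b=N$ and $b=-N$ each with probability $(1-m)/2$. Then $\mathbb Eb=0$. As $N\to\infty$, we have $\mathbb EG(b)\to mG(0)<G(0)$, and the quotient in (2.4) tends to $m^{-1/p}$. Any sufficiently large $N$ will do.

If $G\to\infty$, let $b=N$ with probability $m$ and $b=0$ otherwise. The quotient again tends to $m^{-1/p}$. The first inequality in (2.4) says that $\Delta(N)<\Delta(mN)$, where $\Delta(N)=(G(N)-G(0))/N$. This holds for arbitrarily large $N$. Otherwise, for large $N_0$, the sequence $\Delta(N_0m^{-i})$ would be positive and nondecreasing in $i$, although it tends to zero.

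*Step 3: normalisation.* Put $f'=(G(b),b)\in Y^*$. By (2.3) and (2.4), $t:=\tau(\mathbb Ef')$ lies in $(0,1)$. Let $\chi\in Y^*$ have norm one, let $\varepsilon$ be a uniformly distributed sign, and set
$$f=(f',(\kappa+\eta\varepsilon)\chi)\in Z^*,\qquad f^0=\mathbb Ef=(\mathbb Ef',\kappa\chi).$$
Since $t<1$, we can fix $\kappa>0$ so large that
$$t(\mathbb E\|f'\|^{p'}+\kappa^{p'})<\|\mathbb Ef'\|^{p'}+\kappa^{p'}.$$
The quantity $\mathbb E\|f\|^{p'}$ is continuous in $\eta$ and tends to infinity with $\eta$. So we can choose $\eta>0$ with $t\,\mathbb E\|f\|^{p'}=\|f^0\|^{p'}$. Now $\pi j^{-1}f=\bar e$ for every value of $f$, and $\pi j^{-1}f^0=t\bar e$. Therefore
$$\frac{\pi j^{-1}f}{\mathbb E\|f\|^{p'}}=\frac{\pi j^{-1}f^0}{\|f^0\|^{p'}}.\tag{2.5}$$
Let $c\in L$ be the constant function with this value.

*Step 4: the functionals.* In $W^*=L^{p'}([0,1];Z^*)$, let $\psi^0$ be the constant function $f^0$ and let $\Psi$ consist of all functions having the same distribution as $f$. For $\psi\neq0$,
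$$P_{D(\psi)}x=x-(\langle x,\psi\rangle-\beta)\frac{j^{-1}\psi}{\|\psi\|^{p'}}.$$
Thus (a) follows from (2.5) and the linearity of $P_L$.

The distance in (b) equals $\beta/\|\psi|_L\|$. Moreover,
$$\|\psi^0|_L\|=\frac{\mathbb EG(b)}{\|e\|},\qquad\|\psi|_L\|=\frac{(\mathbb E[G(b)^{p'}])^{1/p'}}{\|e\|}\quad(\psi\in\Psi).$$
Taking $\beta=\rho\|\psi^0|_L\|$, we obtain (b) from (2.4).

Finally, suppose that $f$ takes the value $f_i$ with probability $m_i$. Given $\xi_1,\dots,\xi_n\in W$, take the partition from Lemma 2.5 and put $\psi=\sum_if_i1_{\Omega_i}$. Then $\psi\in\Psi$ and
$$\langle\xi_k,\psi\rangle=\sum_im_i\Big\langle\int_0^1\xi_k,f_i\Big\rangle=\langle\xi_k,\psi^0\rangle\qquad(k\le n),$$
which proves (c). □

## 3. Main results

We begin with the lower bound.

**THEOREM 3.1.** *Let $E=X=L^p([0,1];\ell_q^2)$, where $1<p,q<\infty$ and $(p,q)\ne(2,2)$, and let $T=I$. There is a closed linear subspace $C\subset E$, with linear metric projection, such that the following statements hold for every composite method applied to the problem of finding a point of $C\cap D$.*

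(i) *For some closed affine subspace $D$ with $C\cap D\ne\emptyset$, the output sequence is unbounded or has no weak cluster point in $C\cap D$. In particular, it does not converge weakly to a solution.*

(ii) *For some closed affine subspace $D$ such that $C\cap D$ meets the closed unit ball, the output sequence does not converge strongly to a solution.*

*Proof.* By splitting $[0,1]$ into intervals and rescaling, identify $E$ isometrically with the $\ell_p$-sum of countably many copies of $W$. We call these copies blocks and write $x^{(k)}$ for the component of $x$ in block $k$. Let
$$C=\{x\in E:x^{(k)}\in L\text{ for all }k\}.$$
Put $\delta_k=2^{-k-1}$. Take $\rho_k=k$ for (i) and $\rho_k=\frac12$ for (ii). Lemma 2.6, applied to $\delta_k$ and $\rho_k$, gives $\beta_k$, $c_k$, $\psi_k^0$ and $\Psi_k$.

Call a sequence $(\psi_k)$ *admissible* if $\psi_k\in\Psi_k$ for all $k$ with at most one exception, at which $\psi_k=\psi_k^0$. Such a sequence defines a closed affine subspace
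$$D=\{x\in E:\langle x^{(k)},\psi_k\rangle=\beta_k\text{ for all }k\}.$$
By Lemma 2.6(b) and $\sum\delta_k=\frac12$, the set $C\cap D$ is nonempty, and in case (ii) it meets the closed unit ball. Both metric projections act blockwise, so (2.1) and Lemma 2.6(a) give
$$(S_{\lambda,\mu}\xi)^{(k)}=P_L\xi^{(k)}-\lambda(\langle\xi^{(k)},\psi_k\rangle-\beta_k)c_k.\tag{3.1}$$

We construct an admissible sequence while the method runs. Initially every block is *open* and block $1$ is *marked*. To *close* block $k$ at step $n$ means to fix permanently some $\psi_k\in\Psi_k$ that agrees with $\psi_k^0$ on $\xi_1^{(k)},\dots,\xi_n^{(k)}$. This is possible by Lemma 2.6(c). At step $n$, proceed as follows.

1. Answer the query by (3.1), using the fixed functional in each closed block and $\psi_k^0$ in each open block.
2. Read the output $x_{n+1}$. If the marked block $k$ satisfies $\|x_{n+1}^{(k)}\|\ge\rho_k/2$, move the mark to block $n+1$.
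3. Close all open unmarked blocks with index at most $n$.

The marked block is always open, and closing a block changes none of the answers already given. Each answer lies in $E$, since it is the true answer for the admissible sequence that would result from closing all open blocks at that step.

In the end every block is closed, except for a block $k$ in which the mark stays forever, if there is one. In that block put $\psi_k=\psi_k^0$. The resulting sequence is admissible, and all the answers are correct for its set $D$. As the method is deterministic, $\{x_n\}$ is its output for this problem.

Suppose that the mark eventually stays in block $k$. Then $\|x_n^{(k)}\|<\rho_k/2$ for all large $n$, whereas $\|\zeta^{(k)}\|\ge\rho_k$ for every $\zeta\in C\cap D$. Hence no weak cluster point of $\{x_n\}$ is a solution.

Otherwise the mark moves infinitely often. There are then strictly increasing sequences $n_i$ and $k_i$ with $\|x_{n_i}^{(k_i)}\|\ge\rho_{k_i}/2$. In case (i), this makes $\{x_n\}$ unbounded. In case (ii), it excludes strong convergence to any $x\in E$, because $\|x^{(k)}\|\to0$ as $k\to\infty$. □

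**COROLLARY 3.2.** *The conclusions of Theorem 3.1 hold in $L^p[0,1]$ for $1<p<\infty$, $p\ne2$. For each $\epsilon>0$, they also hold for some uniformly convex and uniformly smooth norm on $\ell_2$ that is $(1+\epsilon)$-equivalent to the usual norm, with metric projections taken in the new norm.*

*Proof.* For $q=p$, the space in Theorem 3.1 is isometric to $L^p[0,1]$. For $p=2$ and $q\neq2$, it is uniformly convex and uniformly smooth, and its norm is $2^{|1/q-1/2|}$-equivalent to that of the separable Hilbert space $L^2([0,1];\ell_2^2)$. □

**Remark 3.3.** These problems are solvable if $x_n-u_n$ is revealed along with $z_n$, by the two-cut approach of [12, 13]. Indeed, fix $\lambda,\mu>0$ with $\lambda\|T\|^2\le1$ and replace the cut in (1.1) by
$$\langle x_n-u_n-y,Ju_n\rangle\ge0,\qquad\langle z_n-y,Jv_n\rangle\ge0.$$
Both inequalities hold on $F$ by (2.2). By Lemma 2.3, $x_n\to\bar x=P_{\bigcap C_n}x_1$. The cuts give $\|u_n\|\le\|x_n-\bar x\|$ and $\|v_n\|\le\|x_n-u_n-\bar x\|$. Thus $u_n,v_n\to0$, and $r_n\to0$ by (2.2). Lemma 2.2 now gives $\bar x=P_Fx_1$.

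We next find the exact range of Dadashi's iteration.

**THEOREM 3.4.** *Suppose that $\dim E\ge3$ and $\operatorname{rank}T\ge2$. Fix sequences with $\inf\lambda_n>0$, $\inf\mu_n>0$ and $0\le\alpha_n\le a<1$. The following statements are equivalent.*

(i) *For all maximal monotone $A,B$ with $F\ne\emptyset$ and all $x_1$, iteration (1.1) is well defined and converges strongly to $P_Fx_1$.*

(ii) *For every line $C\subset E$ and closed hyperplane $D\subset X$ such that $C\cap T^{-1}D$ is a single point, and for all $x_1$, iteration (1.1) is well defined and converges weakly to that point.*

(iii) *$E=H\oplus_2\ker T$ for a subspace $H$ isometric to a Hilbert space, and $\lambda_n\|T\|^2\le4\alpha_n$ for every $n$.*

*Proof.* Assume (iii). Since $Ju_n$ vanishes on $\ker T$, we have $u_n\in H$, and so $Jw_n=Ju_n+Jv_n$. For $\zeta\in F$, (2.2) yields
$$\begin{aligned}\langle y_n-\zeta,Jw_n\rangle&=\alpha_n\|w_n\|^2+\langle z_n-\zeta,Jv_n\rangle+\langle x_n-\zeta,Ju_n\rangle-\langle w_n,Ju_n\rangle\\&\ge\alpha_n\|w_n\|^2+\lambda_n\|r_n\|^2-\lambda_n\|T\|\,\|r_n\|\,\|w_n\|\\&\ge\lambda_n\big(\|r_n\|-\tfrac12\|T\|\,\|w_n\|\big)^2.\end{aligned}\tag{3.2}$$
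As $x_n-y_n=(1-\alpha_n)w_n$, induction gives $F\subset C_n$. By Lemma 2.3, $x_n\to\bar x=P_{\bigcap C_n}x_1$. Since $\bar x\in C_n$, we have $(1-\alpha_n)\|w_n\|\le\|x_n-\bar x\|$. Hence $w_n\to0$, and $r_n\to0$ by (3.2). Lemma 2.2 gives $\bar x\in F$, so $\bar x=P_Fx_1$. This proves (i), which clearly implies (ii).

Now assume (ii). In each problem of the kind described there, the solution must lie in every $C_n$, because these sets are weakly closed and decreasing.

*Step 1: a linear dependence.* Let $Ju=\lambda_1T^*J_Xr$ for some $r\in X$. We claim that $Ju$, $Jv$ and $J(u+v)$ are linearly dependent for every $v\in E$.

Suppose not, and put $w=u+v$. Independence is an open condition on $(u,v)$, since $J$ is norm-to-weak continuous. After perturbing $v$, we may therefore assume that $\langle w,Ju\rangle\ne\lambda_1\|r\|^2$. By independence, there is $\zeta\in E$ with
$$\langle\zeta,Ju\rangle=-\lambda_1\|r\|^2,\qquad\langle\zeta+w,Jv\rangle=0,\qquad\langle\zeta,Jw\rangle=0.$$
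Let $D=\{y\in X:\langle y,J_Xr\rangle=-\|r\|^2\}$. Then $T^{-1}D$ contains $\zeta$ but not $-w$, so the line $C$ through these two points satisfies $C\cap T^{-1}D=\{\zeta\}$.

Start at $x_1=0$. We have $P_D0=-r$, and $P_C(-u)=-w$ because $Jv$ annihilates the direction of $C$. Thus $z_1=-w$ and
$$\langle y_1-\zeta,Jw\rangle=-(1-\alpha_1)\|w\|^2<0.$$
Hence $\zeta\notin C_1$, a contradiction.

*Step 2: the structure of $E$.* Put $N=\ker T$ and $H=J^{-1}(N^\perp)$. The range of $T^*$ is dense in $N^\perp$, so by continuity the dependence in Step 1 holds for all $u\in H$. Since $J$ is a homogeneous bijection, it follows that
$$J(\operatorname{span}\{u,v\})\subset\operatorname{span}\{Ju,Jv\}\qquad(u\in H,\ v\in E).\tag{3.3}$$
Consequently $H$ is a closed linear subspace, of dimension at least two. Also $E=H\oplus N$, since $x-P_Nx\in H$ for all $x$ and $H\cap N=\{0\}$.

Let $V\subset E$ be a three-dimensional subspace with $\dim(V\cap H)\ge2$. Every two-dimensional subspace $\Pi\subset V$ has the form $\operatorname{span}\{u,v\}$ with $u\in H$. Choose a nonzero $d\in V$ annihilated by $Ju$ and $Jv$. By (3.3), $\langle d,Jy\rangle=0$ for all $y\in\Pi$. Thus $d\notin\Pi$ and $\|y+sd\|\ge\|y\|$ for $y\in\Pi$ and $s\in\mathbb R$. The projection of $V$ onto $\Pi$ along $d$ therefore has norm one, and $V$ is Euclidean by Lemma 2.4.

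Every pair $u\in H$, $v\in E$ lies in such a space $V$. Hence $H$ satisfies the parallelogram law. For $v\in N$, the relation $\langle v,Ju\rangle=0$ gives $\|u+v\|^2=\|u\|^2+\|v\|^2$. So $E=H\oplus_2N$.

*Step 3: the parameters.* Suppose that $m$ is the first index with $\lambda_m\|T\|^2>4\alpha_m$. Then $\alpha_n>0$ for $n<m$. Choose a unit functional $\varphi\in X^*$ such that $\sigma=\|T^*\varphi\|$ satisfies $\lambda_m\sigma^2>4\alpha_m$. Take orthonormal $e_1,e_2\in H$ with $T^*\varphi=\sigma Je_1$. Their span $\Pi$ is an $\ell_2$-summand of $E$; denote its inner product by $(\cdot\,|\,\cdot)$. For $\theta>0$, put
$$D=\ker\varphi,\qquad C=\{x\in\Pi:(x\,|\,e_1+\theta e_2)=-1\}.$$
The unique solution is $\zeta=-e_2/\theta$. Define $s_1>\dots>s_m=1$ by $s_{n+1}+1=\alpha_n(s_n+1)$, and start at $x_1=s_1e_1$. All iterates lie in $\Pi$, and $u_n=\lambda_n\sigma^2(x_n\,|\,e_1)e_1$.

We claim that $x_n\to s_ne_1$ as $\theta\to0$, for each $n\le m$. Suppose this holds for all indices up to some $n<m$. Then, for $i\le n$,
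$$z_i\to-e_1,\qquad w_i\to(s_i+1)e_1,\qquad y_i\to s_{i+1}e_1.$$
For each $\delta>0$, the point $(s_{n+1}-\delta)e_1$ therefore lies in $C_n$ when $\theta$ is small. Hence $\limsup_{\theta\to0}\|x_{n+1}-x_1\|\le s_1-s_{n+1}$. The $n$th cut shows that every cluster point $x$ of $x_{n+1}$ as $\theta\to0$ satisfies $(x\,|\,e_1)\le s_{n+1}$. These two facts force $x=s_{n+1}e_1$, proving the claim.

At step $m$, we have $v_m\perp z_m-\zeta$ and $u_m\perp\zeta$. Therefore
$$(y_m-\zeta\,|\,w_m)=\alpha_m\|w_m\|^2+(z_m\,|\,u_m)\longrightarrow4\alpha_m-\lambda_m\sigma^2<0.$$
So $\zeta\notin C_m$ for small $\theta$. This contradiction proves (iii). □

Finally, we show that Theorem 3.1 has no analogue in $\ell_p$. The method below uses a dense sequence of queries and nonconvex cuts, and no claim is made about its efficiency.

**THEOREM 3.5.** *Let $E=\ell_p$, where $1<p<\infty$, and fix $X$, $T$ and $x_1$. There is a composite method that converges strongly to $P_Fx_1$ for all maximal monotone $A,B$ with $F\ne\emptyset$.*

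*Proof.* Fix $\lambda,\mu>0$ with $\lambda\|T\|^2\le1$. Put $\sigma=\max\{1,p/2\}<p$ and
$$\Phi(d,w)=\sum_k|d(k)|^\sigma|w(k)|^{p-\sigma}\qquad(d,w\in\ell_p).$$
Hölder's inequality gives
$$\Phi(d,w)\le\|d\|^\sigma\|w\|^{p-\sigma}.\tag{3.4}$$
The same estimate applied to the tails of the series shows that $\Phi(\cdot,w)$ is weakly sequentially continuous.

Let $x\in E$ and $\zeta\in F$. By (2.2) and Young's inequality,
$$\langle x-\zeta,ju\rangle\ge\|u\|^p,\qquad\langle x-\zeta,jv\rangle\ge\langle u+v,jv\rangle\ge\frac{\|v\|^p-\|u\|^p}{p}.$$
Adding these inequalities gives
$$\frac{\|u\|^p}{p'}+\frac{\|v\|^p}{p}\le\langle x-\zeta,ju+jv\rangle.$$
Coordinatewise, $|ju+jv|\le2|w|^{p-1}$ if $p\le2$, and $|ju+jv|\le(p-1)|w|(|u|+|v|)^{p-2}$ if $p>2$. Write $M=\||u|+|v|\|$. The right-hand side of the last display is then at most $2\Phi(x-\zeta,w)$ in the first case. In the second, Hölder's inequality bounds it by $(p-1)\Phi(x-\zeta,w)^{2/p}M^{p-2}$. Since $M^p\le2^{p-1}(\|u\|^p+\|v\|^p)$, there is a constant $K$, depending only on $p$, such that
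$$\|w\|^p\le M^p\le K\Phi(x-\zeta,w).\tag{3.5}$$

Let the queries $\{\xi_i\}$ form a dense sequence in $\ell_p$, and let $w_i,u_i,r_i$ correspond to $x=\xi_i$. The vectors $w_i=\xi_i-S_{\lambda,\mu}\xi_i$ are known to the method. Set
$$\Gamma_n=\{y\in\ell_p:\|w_i\|^p\le K\Phi(\xi_i-y,w_i)\text{ for all }i\le n\}.$$
This set contains $F$ and is weakly sequentially closed, so it has a point nearest to $x_1$. Let $x_{n+1}$ be such a point, chosen by a fixed selection rule. Then $\|x_n-x_1\|\le\operatorname{dist}(x_1,F)$.

Let $\bar x$ be the weak limit of a subsequence of $\{x_n\}$. It belongs to every $\Gamma_n$, so (3.4) gives $\|w_i\|^\sigma\le K\|\xi_i-\bar x\|^\sigma$ for all $i$. Along a subsequence with $\xi_i\to\bar x$, we therefore have $w_i\to0$. Along this subsequence, (3.4) and (3.5) give $u_i\to0$, and then (2.2) gives $r_i\to0$. By Lemma 2.2, $\bar x\in F$.

The bound on $\|x_n-x_1\|$ now forces $\bar x=P_Fx_1$. Thus the whole sequence converges weakly to $P_Fx_1$. The same bound and uniform convexity make the convergence strong. □

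## References

[1] C. Bargetz and F. Luggin, 'Observations on the metric projection in finite dimensional Banach spaces', arXiv:2305.19908.

[2] C. Byrne, Y. Censor, A. Gibali and S. Reich, 'The split common null point problem', *J. Nonlinear Convex Anal.* **13** (2012), 759–775.

[3] Y. Censor and T. Elfving, 'A multiprojection algorithm using Bregman projections in a product space', *Numer. Algorithms* **8** (1994), 221–239.

[4] V. Dadashi, 'Shrinking projection algorithms for the split common null point problem', *Bull. Aust. Math. Soc.* **96** (2017), 299–306.

[5] P. Giselsson, 'Nonlinear forward-backward splitting with projection correction', *SIAM J. Optim.* **31** (2021), 2199–2226.

[6] S. Kakutani, 'Some characterizations of Euclidean space', *Japan. J. Math.* **16** (1939), 93–97.

[7] K. Nakajo, 'On strong convergence for the split common null point problem in two Banach spaces', *J. Convex Anal.* **32** (2025), 1023–1044.

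[8] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[9] B. Orouji and E. Soori, 'The split common null point problem for generalized resolvents and nonexpansive mappings in Banach spaces', arXiv:2101.07628.

[10] W. Rudin, *Functional Analysis*, 2nd edn (McGraw-Hill, New York, 1991).

[11] W. J. Stiles, 'A solution to Hirschfeld's problem', *Nieuw Arch. Wisk.* (3) **13** (1965), 116–119.

[12] S. Takahashi and W. Takahashi, 'The split common null point problem and the shrinking projection method in two Banach spaces', *Linear Nonlinear Anal.* **1** (2015), 297–304.

[13] W. Takahashi, 'The split common null point problem in two Banach spaces', *J. Nonlinear Convex Anal.* **16** (2015), 2343–2350.

[14] W. Takahashi and J.-C. Yao, 'Strong convergence theorems by hybrid methods for the split common null point problem in Banach spaces', *Fixed Point Theory Appl.* **2015** (2015), article ID 87.

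[15] M. Tsukada, 'Convergence of best approximations in a smooth Banach space', *J. Approx. Theory* **40** (1984), 301–309.
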